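# A Direct Proof of the Upper Estimates for the Ioffe Geometric Subdifferential of a Supremum Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pérez-Aros, Salas and Vilches estimated the cores of the geometric and singular geometric subdifferentials of a supremum of lower semicontinuous functions with values in $\mathbb R\cup\{+\infty\}$. They assumed sequential normal epi-compactness, a qualification condition and a weakly compactly generated $\beta$-smooth Banach space. We give a short proof of their theorem from the variational principles of Ekeland and of Deville, Godefroy and Zizler, without fuzzy sum rules or separable reduction. Under the same hypotheses on the functions, the proof works in every $\beta$-smooth Banach space.

**Keywords:** Supremum function, geometric subdifferential, viscosity subdifferential, smooth variational principle.

**2010 Mathematics Subject Classification:** 49J52, 49J53.

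## 1. Introduction

Given a nonempty set $T$ and lower semicontinuous (lsc) functions $f_t\colon X\to\mathbb R\cup\{+\infty\}$, $t\in T$, on a real Banach space $X$, consider
$$f(x):=\sup_{t\in T}f_t(x).$$
A basic problem of nonsmooth analysis is to describe the subgradients of $f$ through those of the data $f_t$.

For convex data, the problem goes back at least to Valadier [19]; see [10] for general formulae and [3] for recent work. Nonconvex Lipschitz data were treated by Clarke [4] and by Mordukhovich and Nghia [15], and envelopes in smooth spaces by Ledyaev and Treiman [13]. Pérez-Aros [17] obtained estimates for lsc data in Asplund spaces, assuming sequential normal epi-compactness (SNEC) and a qualification condition.

Pérez-Aros, Salas and Vilches [18, Theorem 4.4] proved the corresponding theorem for the cores of Ioffe's geometric subdifferentials [11] in weakly compactly generated (WCG) $\beta$-smooth spaces. Their argument, the only one known to us, has several layers. Two fuzzy sum rules, an approximation theorem for horizontal normals and a study of robust infima give a weak\* fuzzy estimate. Sequences are then extracted from this estimate by an inductive separable reduction, which relies on rich families built from projectional generators [5].

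We replace these layers by two minimizations. The first selects a finite subfamily and a point at which its maximum, plus a sublinear term, has an unconstrained local minimum. The second applies the smooth variational principle to one explicit penalty function. It produces bounded sequences of multipliers whose error tends to zero in norm, and one passage to the limit finishes the proof. The WCG assumption is never used, so we also obtain the extension of that theorem to all $\beta$-smooth spaces, which is left open in [18, Section 5].

Several ideas are borrowed. The use of finite-dimensional compactness and Ekeland's principle to select a finite subfamily comes from [17, 18]. Minimizing the square root of a sum of squared residuals is the device behind Clarke's proof of the multiplier rule [4, Chapter 6] and the Kruger–Mordukhovich extremal principle [14, Chapter 2]. The final use of SNEC follows the pattern of the Asplund space calculus, which includes a rule for finite maxima [14, Chapter 3]. For subgradients with controlled Lipschitz constants, see [1, 2, 16]. What we add is the choice of norm in Lemma 3.1 and the form of the penalty in Proposition 3.2.

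Section 2 fixes the notation and the tools. Section 3 carries out the two minimizations, Section 4 states and proves the theorem, and Section 5 contains some comments.

## 2. Preliminaries

We write $B(x,r)$ and $B[x,r]$ for open and closed balls, $\delta_A$ for the indicator function of a set $A$, and $s_+:=\max\{s,0\}$. The notation $x_n\xrightarrow{g}x$ means that $x_n\to x$ and $g(x_n)\to g(x)$. For a nonempty finite set $F\subseteq T$, we put $f_F:=\max_{t\in F}f_t$ and denote by $\Delta(F)$ the unit simplex of $\mathbb R^F$.

Let $\beta$ be a bornology on $X$, that is, a cover of $X$ by closed bounded symmetric sets which is directed by inclusion and stable under positive dilations. A function $\phi$ is *$\beta$-smooth* if it is Gâteaux differentiable and $\nabla\phi$ is continuous from the norm topology to the topology of uniform convergence on members of $\beta$. By the mean value theorem, its difference quotients then converge uniformly on members of $\beta$, so this is the definition of [18].

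Throughout, **$X$ is $\beta$-smooth**: it admits a Lipschitz $\beta$-smooth function $b$ with nonempty bounded support.

Let $g\colon X\to\mathbb R\cup\{+\infty\}$ be lsc and finite at $x$. The set $\partial_{\beta,k}g(x)$ consists of the derivatives $\nabla\phi(x)$ of those $\beta$-smooth functions $\phi$ which are $k$-Lipschitz near $x$ and for which $g-\phi$ has a local minimum at $x$. We put $\partial_\beta g(x):=\bigcup_{k>0}\partial_{\beta,k}g(x)$. The *cores* of the geometric and singular geometric subdifferentials are
$$\tilde\partial_G g(x):=\bigcup_{k>0}\Big\{w^*\text{-}\lim x_n^*:\ x_n^*\in\partial_{\beta,k}g(x_n),\ x_n\xrightarrow{g}x\Big\},$$
$$\tilde\partial_G^\infty g(x):=\bigcup_{k>0}\Big\{w^*\text{-}\lim \nu_nx_n^*:\ x_n^*\in\partial_{\beta,k/\nu_n}g(x_n),\ x_n\xrightarrow{g}x,\ \nu_n\to0^+\Big\}.$$
The second set is invariant under multiplication by positive scalars. All these sets are empty where $g$ is not finite. Finally, $\lambda\circ\tilde\partial_Gg(x)$ means $\lambda\tilde\partial_Gg(x)$ if $\lambda>0$, and $\tilde\partial_G^\infty g(x)$ if $\lambda=0$.

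We quote two variational principles.

**Proposition 2.1** (Ekeland [7]). *Let $\Phi$ be a proper lsc function, bounded below on a complete metric space $(W,d)$. Let $\varepsilon,\kappa>0$ and $\Phi(x)\le\inf\Phi+\varepsilon$. Then some $z\in W$ satisfies $d(z,x)\le\kappa$ and $\Phi(z)\le\Phi(x)$, and minimizes $\Phi+(\varepsilon/\kappa)\,d(\cdot,z)$.*

**Proposition 2.2** (Deville–Godefroy–Zizler). *Let $\Phi\colon X^N\to\mathbb R\cup\{+\infty\}$ be proper, lsc and bounded below, and let $\varepsilon>0$. There is $g\colon X^N\to[-\varepsilon,\varepsilon]$, $\varepsilon$-Lipschitz for the sum norm and $\beta$-smooth in each variable separately, such that $\Phi+g$ attains its minimum.*

The principle in [6, Section I.2] concerns a Banach space $Y$ of bounded continuous functions on a Banach space. It assumes that the norm of $Y$ dominates the supremum norm, that translations are isometries of $Y$, that $Y$ is stable under dilations of the variable, and that $Y$ contains a function with nonempty bounded support. It asserts that $\Phi+g$ attains its minimum for a dense set of $g\in Y$. Proposition 2.2 is the case where $Y$ consists of the bounded, Lipschitz, separately $\beta$-smooth functions on $X^N$, normed by $\sup|g|+\operatorname{Lip}g$. This space contains $\prod_i b(x_i)$. It is complete because the partial derivatives of a Cauchy sequence converge uniformly in norm.

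The next two lemmas are classical in substance, and we include their proofs. The first is a variant of Leduc's construction (see [6, Section II.5]) and provides a substitute for $\frac12\|\cdot\|^2$.

**Lemma 2.3.** *There are a $\beta$-smooth function $\theta\colon X\to\mathbb R$ and a constant $C>0$ such that*
$$\|x\|^2\le2\theta(x)\le\|\nabla\theta(x)\|^2\le C^2\|x\|^2\qquad\text{for all }x\in X.\tag{1}$$

*Proof.* We may assume that $b(0)=1$ and that $b(x)=0$ for $\|x\|\ge1$. Compose $b$ with a $C^1$ function $\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1/2,\infty)$. The result is a Lipschitz $\beta$-smooth function $\omega\ge0$ which equals $1$ for $\|x\|\ge1$ and vanishes on some ball $B[0,a]$ with $a>0$. Put
$$\theta(x):=\int_0^\infty s\,\omega(x/s)\,ds .$$
The integrand equals $s$ for $s\le\|x\|$ and vanishes for $s\ge\|x\|/a$. In particular, $2\theta(x)\ge\|x\|^2$. By dominated convergence, $\theta$ is $\beta$-smooth and
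$$\langle\nabla\theta(x),h\rangle=\int_0^{\|x\|/a}\langle\nabla\omega(x/s),h\rangle\,ds.$$
Hence $\|\nabla\theta(x)\|\le C\|x\|$ with $C:=\operatorname{Lip}(\omega)/a$. Since $\theta(cx)=c^2\theta(x)$ for $c>0$, we have
$$2\theta(x)=\langle\nabla\theta(x),x\rangle\le\|\nabla\theta(x)\|\sqrt{2\theta(x)},$$
which gives the middle inequality. $\square$

For spaces with a smooth norm, the second lemma is due to Hagler and Sullivan [9]. The argument below is the usual one for Gâteaux differentiability spaces (see [8]).

**Lemma 2.4.** *Every bounded sequence $(x_n^*)$ in $X^*$ has a $w^*$-convergent subsequence.*

*Proof.* The function $s(x):=\limsup_n\langle x_n^*,x\rangle$ is Lipschitz, so $\theta-s$ is bounded below. By Proposition 2.2, there is a $\beta$-smooth function $G=\theta+g$ such that $G-s$ attains its minimum at some $x_0$. Take a subsequence along which $\langle x_n^*,x_0\rangle\to s(x_0)$. Each of its $w^*$-cluster points $x^*$ satisfies
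$$\langle x^*,x-x_0\rangle\le s(x)-s(x_0)\le G(x)-G(x_0)\qquad\text{for all }x\in X,$$
so $x^*=\nabla G(x_0)$. By the Banach–Alaoglu theorem, the subsequence converges to this unique cluster point. $\square$

## 3. Fuzzy rules for finite subfamilies

We first pass from $T$ to a finite subset. The idea is to thicken a finite-dimensional ball slightly and to use the resulting set as the unit ball in Ekeland's principle.

**Lemma 3.1.** *Let $x^*\in\partial_\beta f(x)$, let $L\subseteq X$ be a finite-dimensional subspace, and let $\eta>0$. There are a nonempty finite set $F\subseteq T$, a point $z\in B[x,\eta]$ and a continuous seminorm $p$ on $X$ such that*

- *$|f_F(z)-f(x)|\le\eta$;*
- *$p(h)\le\eta\|h\|$ for all $h\in L$;*
- *$f_F-x^*+p(\cdot-z)$ has a local minimum at $z$.*

*Proof.* We may assume that $x=0$ and $f(0)=0$. A function $\phi$ associated with $x^*$ is Lipschitz near $0$ and Gâteaux differentiable, so its restriction to $L$ is Fréchet differentiable at $0$. Hence we can choose $r>0$ such that $r(1+\eta+\|x^*\|)\le\eta$ and
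$$f-x^*>-\eta r/2\quad\text{on the compact set }K:=L\cap B[0,r].$$
The open sets $\{f_t-x^*>-\eta r/2\}$ cover $K$. Finitely many of them, indexed by $F$, cover $K$, and therefore cover $W:=K+B[0,\rho]$ for some $\rho\in(0,r]$.

The set $W$ is the closed unit ball of an equivalent norm $\|\cdot\|_W$. The function $f_F-x^*$ exceeds $-\eta r/2$ on $W$ and is nonpositive at $0$. Apply Proposition 2.1 on $(W,\|\cdot\|_W)$ with $\varepsilon=\eta r/2$ and $\kappa=1/2$. We obtain a point $z$ with
$$\|z\|_W\le1/2,\qquad -\eta r/2<f_F(z)-\langle x^*,z\rangle\le0,$$
which minimizes $f_F-x^*+p(\cdot-z)$ on $W$, where $p:=\eta r\|\cdot\|_W$.

The point $z$ is interior to $W$. Since $W\subseteq B[0,2r]$, we have $\|z\|\le r\le\eta$ and $|f_F(z)|\le r(\eta+\|x^*\|)\le\eta$. Since $K\subseteq W$, we have $p\le\eta\|\cdot\|$ on $L$. $\square$

The second minimization gives a multiplier rule of Fritz John type. It requires no qualification condition.

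**Proposition 3.2.** *Let $F\subseteq T$ be nonempty and finite, let $f_F(z)$ be finite, and let $q\colon X\to\mathbb R$ be continuous and sublinear. Suppose that $f_F+q(\cdot-z)$ has a local minimum at $z$. Then there are $k>0$, numbers $\varepsilon_n\to0$ and, for each $t\in F$, a sequence $x_{t,n}\xrightarrow{f_t}z$ and bounded sequences $\nu_{t,n}>0$ and $u_{t,n}^*\in X^*$ such that*

(a) *$u_{t,n}^*/\nu_{t,n}\in\partial_{\beta,k/\nu_{t,n}}f_t(x_{t,n})$;*

(b) *$\nu_{t,n}\to0$ whenever $f_t(z)<f_F(z)$;*

(c) *$\sum_{t\in F}\big(\langle u_{t,n}^*,h\rangle+\nu_{t,n}\,q(h)\big)\ge-\varepsilon_n\|h\|$ for all $h\in X$;*

(d) *$\liminf_n\sum_{t\in F}\big(\nu_{t,n}^2+\|u_{t,n}^*\|^2\big)\ge1$.*

*Proof.* We may assume that $z=0$, that $f_F(0)=0$, and that $f_F+q\ge0$ on a closed ball $D$ of positive radius centered at $0$. For $((x_t),y)\in X^F\times X$, define
$$Q_n:=\sum_{t\in F}\Big[\big(f_t(x_t)+q(y)+n^{-2}\big)_+^2+2\theta(x_t-y)\Big],$$
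$$R_n:=n^{-2}\sum_{t\in F}e^{\,n(f_t(x_t)-f_t(0))}+n^{-1}\|y\|+\delta_D(y).$$
Both functions are nonnegative and lsc. Moreover, $Q_n>0$ whenever $y\in D$. Indeed, $Q_n=0$ forces $x_t=y$ for all $t$, and then $f_F(y)+q(y)\le-n^{-2}$.

*The minimizer.* At the origin, $\sqrt{Q_n}+R_n\le2\operatorname{Card}(F)\,n^{-2}$. Proposition 2.2 with $\varepsilon=n^{-2}$ gives $g_n$ such that $\sqrt{Q_n}+R_n+g_n$ attains its minimum at some point $((x_{t,n}),y_n)$. At this point,
$$\sqrt{Q_n}+R_n\le Mn^{-2},\qquad M:=2\operatorname{Card}(F)+2.$$
Let $d_n>0$ be the value of $\sqrt{Q_n}$ there. Using (1), we get
$$\|y_n\|\le M/n,\qquad\|x_{t,n}-y_n\|\le d_n\le Mn^{-2},\qquad e^{\,n(f_t(x_{t,n})-f_t(0))}\le M.\tag{2}$$
Thus $x_{t,n}\to0$ and $\limsup_nf_t(x_{t,n})\le f_t(0)$, so $x_{t,n}\xrightarrow{f_t}0$ by lower semicontinuity. Discarding finitely many $n$, we may assume that $y_n$ is interior to $D$.

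We have $\sqrt s\le d_n/2+s/(2d_n)$ for $s\ge0$, with equality at $s=d_n^2$. Hence the same point also minimizes
$$\frac{Q_n}{2d_n}+R_n+g_n.\tag{3}$$
Put
$$\sigma_{t,n}:=\frac{\big(f_t(x_{t,n})+q(y_n)+n^{-2}\big)_+}{d_n},\qquad v_{t,n}^*:=-\frac{\nabla\theta(x_{t,n}-y_n)}{d_n}.$$
By (1), (2) and the definition of $d_n$,
$$0\le\sigma_{t,n}\le1,\qquad\|v_{t,n}^*\|\le C,\qquad\sum_{t\in F}\big(\sigma_{t,n}^2+\|v_{t,n}^*\|^2\big)\ge1.\tag{4}$$

*Variation of $y$.* In (3), replace $y_n$ by $y_n+sh$ and use $q(y_n+sh)\le q(y_n)+sq(h)$. Dividing the increment by $s$ and letting $s\to0^+$ gives
$$\sum_{t\in F}\big(\langle v_{t,n}^*,h\rangle+\sigma_{t,n}\,q(h)\big)\ge-(n^{-1}+n^{-2})\|h\|\qquad\text{for all }h\in X.\tag{5}$$

*Variation of $x_t$.* Fix $t$ and $n$, and freeze the other variables in (3). Then $x_{t,n}$ minimizes $\gamma\circ f_t+P$, where
$$\gamma(s):=\frac{\big(s+q(y_n)+n^{-2}\big)_+^2}{2d_n}+n^{-2}e^{\,n(s-f_t(0))},\qquad P(x):=\frac{\theta(x-y_n)}{d_n}+g_n(\dots,x,\dots).$$
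The function $\gamma$ is of class $C^1$, and $\gamma'>0$. The function $P$ is $\beta$-smooth, and it is $(2C+1)$-Lipschitz on the neighborhood $B(y_n,2d_n)$ of $x_{t,n}$. Define
$$\nu_{t,n}:=\gamma'(f_t(x_{t,n}))>0,\qquad u_{t,n}^*:=-\nabla P(x_{t,n}).$$
By (2) and the choice of $g_n$,
$$0<\nu_{t,n}-\sigma_{t,n}\le M/n,\qquad\|u_{t,n}^*-v_{t,n}^*\|\le n^{-2}.\tag{6}$$

Let $c:=\gamma(f_t(x_{t,n}))$, and let $\chi\in C^1(\mathbb R)$ coincide with $\gamma^{-1}$ near $c$. Minimality gives
$$f_t(x)\ge\phi(x):=\chi\big(c+P(x_{t,n})-P(x)\big)\qquad\text{for }x\text{ near }x_{t,n},$$
with equality at $x_{t,n}$. The function $\phi$ is $\beta$-smooth. Since $\chi'(c)=1/\nu_{t,n}$, it satisfies $\nabla\phi(x_{t,n})=u_{t,n}^*/\nu_{t,n}$ and is $(2C+2)/\nu_{t,n}$-Lipschitz near $x_{t,n}$. This proves (a) with $k:=2C+2$.

If $f_t(0)<0$, then $\sigma_{t,n}=0$ for large $n$, so (6) gives (b). Since $|q|$ is bounded by a multiple of the norm, (5) and (6) give (c). Finally, (4) and (6) give (d) and the boundedness of the sequences. $\square$

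## 4. The Ioffe geometric subdifferential of the supremum

We recall the hypotheses of [18].

**Definition 4.1.** An lsc function $g$, finite at $x$, is *SNEC at $x$* with respect to $\partial_\beta$ if $\|\nu_nx_n^*\|\to0$ whenever
$$0\le\nu_n\to0,\qquad x_n\xrightarrow{g}x,\qquad x_n^*\in\partial_\beta g(x_n),\qquad\nu_nx_n^*\xrightarrow{w^*}0.$$
The family $\{f_t\}_{t\in T}$ satisfies the *limiting condition at $x$* if, for every finite $F\subseteq T$,
$$w_t^*\in\tilde\partial_G^\infty f_t(x)\ \ (t\in F)\quad\text{and}\quad\sum_{t\in F}w_t^*=0\qquad\text{imply}\qquad w_t^*=0\ \ (t\in F).\tag{7}$$

For $x\in\operatorname{dom}f$ and $\varepsilon>0$, let $\mathcal S(x,\varepsilon)$ be the union of the sets
$$\sum_{t\in F}\lambda_t\circ\tilde\partial_Gf_t(z)$$
over all nonempty finite $F\subseteq T$, all $z\in B[x,\varepsilon]$ with $|f_F(z)-f(x)|\le\varepsilon$, and all $\lambda\in\Delta(F)$ such that $f_t(z)=f_F(z)$ whenever $\lambda_t>0$.

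The following is [18, Theorem 4.4] without the WCG assumption.

**Theorem 4.2.** *Let $X$ be a $\beta$-smooth Banach space, let $f_t\colon X\to\mathbb R\cup\{+\infty\}$, $t\in T$, be lsc, and let $\bar x\in\operatorname{dom}f$. Suppose that, at every point $x$ of some neighborhood $U$ of $\bar x$, the limiting condition (7) holds and at most one of the functions $f_t$ finite at $x$ fails to be SNEC at $x$. Then*
$$\tilde\partial_Gf(\bar x)\subseteq\bigcap_{\varepsilon>0}\operatorname{cl}^{w^*}\mathcal S(\bar x,\varepsilon)\qquad\text{and}\qquad\tilde\partial_G^\infty f(\bar x)\subseteq\bigcap_{\varepsilon>0}\operatorname{cl}^{w^*}\big([0,\varepsilon]\cdot\mathcal S(\bar x,\varepsilon)\big).$$

*Proof.* We may take $U$ open. We first show that
$$\partial_\beta f(x)\subseteq\operatorname{cl}^{w^*}\mathcal S(x,\varepsilon)\qquad\text{for all }x\in U\cap\operatorname{dom}f\text{ and }\varepsilon>0.\tag{8}$$
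Fix $x^*\in\partial_\beta f(x)$, a finite-dimensional subspace $L$, and $\eta\in(0,\varepsilon]$ with $B[x,\eta]\subseteq U$. Take $F$, $z$ and $p$ from Lemma 3.1, and apply Proposition 3.2 with $q:=p-x^*$. By Lemma 2.4, we may pass to a subsequence along which $\nu_{t,n}\to\mu_t\ge0$ and $u_{t,n}^*\xrightarrow{w^*}u_t^*$ for every $t\in F$. Then
$$u_t^*\in\mu_t\circ\tilde\partial_Gf_t(z).\tag{9}$$
Indeed, if $\mu_t=0$, this follows from (a) and the definition of the singular core. If $\mu_t>0$, then (a) gives $u_{t,n}^*/\nu_{t,n}\in\partial_{\beta,2k/\mu_t}f_t(x_{t,n})$ for large $n$, so $u_t^*/\mu_t\in\tilde\partial_Gf_t(z)$.

Suppose that $\mu:=\sum_{t\in F}\mu_t$ is zero. Then (c) gives
$$\Big\|\sum_{t\in F}u_{t,n}^*\Big\|\to0.\tag{10}$$
Thus $\sum_tu_t^*=0$, and (7) and (9) show that every $u_t^*$ is zero. By (a) and the SNEC hypothesis, $\|u_{t,n}^*\|\to0$ for all $t\in F$ with at most one exception. By (10), there is no exception. This contradicts (d).

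Hence $\mu>0$. Put $\lambda_t:=\mu_t/\mu$ and $u^*:=\mu^{-1}\sum_tu_t^*$. By (b) and (9), we have $u^*\in\mathcal S(x,\varepsilon)$. Passing to the limit in (c) gives $u^*+q\ge0$, that is, $x^*-u^*\le p$. Therefore
$$|\langle x^*-u^*,h\rangle|\le\eta\|h\|\qquad\text{for all }h\in L.$$
Since $L$ is arbitrary and $\eta$ is arbitrarily small, (8) follows.

Now let $\varepsilon>0$, $x_n\xrightarrow{f}\bar x$ and $x_n^*\in\partial_\beta f(x_n)$. For large $n$, we have $x_n\in U$ and $\mathcal S(x_n,\varepsilon/2)\subseteq\mathcal S(\bar x,\varepsilon)$. By (8), $x_n^*\in\operatorname{cl}^{w^*}\mathcal S(\bar x,\varepsilon)$ for these $n$. If also $\nu_n\to0^+$, then $\nu_nx_n^*\in\operatorname{cl}^{w^*}([0,\varepsilon]\cdot\mathcal S(\bar x,\varepsilon))$ for large $n$. Taking $w^*$-limits proves both inclusions. $\square$

**Remark 4.3.** The general notation of [18] allows the value $-\infty$, but the cores are defined there only for functions with values in $\mathbb R\cup\{+\infty\}$. The theorem must be read with that restriction. On $X=\mathbb R$, take $f_1=0$, and let $f_2$ equal $-\infty$ on $[0,\infty)$ and $+\infty$ elsewhere. Both functions are lsc, and the remaining hypotheses hold because all subdifferentials of $f_2$ are empty. However, $\tilde\partial_Gf(0)=(-\infty,0]$, whereas $\mathcal S(0,\varepsilon)=\{0\}$.

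## 5. Final comments

Separable reduction is unnecessary because the weak\* approximation is made only once, in Lemma 3.1, where it is absorbed into the fixed seminorm $p$. All later errors tend to zero in norm. In particular, the norm convergence in (10) is what controls the one function that may fail to be SNEC.

The two parts of the penalty in Proposition 3.2 have separate roles. The square root normalizes the multipliers and bounds the Lipschitz constants of the supporting functions, as the definition of the cores requires. The exponential forces $f_t(x_{t,n})\to f_t(z)$ even for inactive indices. It also makes $\gamma'$ strictly positive, so that horizontal normals to epigraphs never appear.

By Ivanov's representation formulae [12], the geometric subdifferential and the singular geometric subdifferential are contained in the $w^*$-closures of their respective cores. Under the hypotheses of Theorem 4.2, they therefore satisfy the same upper estimates. The other question raised in [18, Section 5], on which Banach spaces admit the rich families used there, is not addressed by our argument.
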